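# Sharp Limits on Robust Learning from Coarse Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Fotakis, Kalavasis, Kontonis and Tzamos showed that statistical queries over fine labels can be answered from coarse labels without knowing the coarsening mechanism, provided that the mechanism is $\alpha$-information preserving. We determine how much of this guarantee can survive when an $\epsilon$ fraction of the examples is corrupted. A known mechanism allows error $O(\epsilon/\alpha)$. For an unknown one, the optimal error is $\Theta(\min\{1,\sqrt\epsilon/\alpha\})$ for all $\alpha\le 0.99$.

We then consider mechanisms that report every label exactly with probability at least $\beta$, and find a phase transition. The optimal error is $\Theta(\epsilon)$ for $\beta>1/2$, it is $\Theta(\epsilon\log(1/\epsilon)/\log\log(1/\epsilon))$ for $\beta=1/2$, and it is $\Theta(\epsilon^{\theta(\beta)})$ for $\beta<1/2$, with an explicit exponent $\theta(\beta)\in(1/2,1)$. The lower bounds hold with unlimited data, even if the only corruption is the addition of finely labeled examples. For learning the label distribution, maximum likelihood attains all these rates in polynomial time.

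## 1 Introduction

A coarse label is a set of classes that contains the true class of an example. Fotakis, Kalavasis, Kontonis and Tzamos [FKKT21] proved that sufficiently informative coarse labels can simulate any Statistical Query (SQ) algorithm. Earlier methods invert a known labeling mechanism [Cid12, vRW17]. The reduction of [FKKT21] never needs to know how the annotators group the classes.

Ordinary statistical queries are also robust: replacing an $\epsilon$ fraction of a dataset moves a bounded average by $O(\epsilon)$. Inverting a known mechanism preserves this linear dependence. One would like a reduction with both properties, since datasets assembled from many annotators are rarely clean and rarely come with a description of the annotators.

We show that no such reduction exists in general, and we find the best possible dependence on $\epsilon$.

### 1.1 Our Model and Results

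We begin with the model of [FKKT21].

**Definition 1 (Coarse Labels).** Let $\mathcal D$ be a distribution on $\mathcal X\times[k]$ and let $\pi$ be a distribution on partitions of $[k]$. Draw $(x,z)\sim\mathcal D$ and, independently, a partition from $\pi$. The learner receives $(x,S)$, where $S$ is the cell containing $z$. We write $p$ for the law of $z$ and $p_\pi$ for the law of $S$, and call $(p,\pi)$ an *instance*. Both $p$ and $\pi$ are unknown.

We use two measures of the quality of $\pi$. The first is from [FKKT21].

**Definition 2 (Informative Partition Distributions).** The distribution $\pi$ is *$\alpha$-information preserving* if $\mathrm{TV}(p_\pi,p'_\pi)\ge\alpha\,\mathrm{TV}(p,p')$ for all distributions $p,p'$ on $[k]$. It is *$\beta$-revealing* if, for every label $i$, the singleton $\{i\}$ is a cell with probability at least $\beta$.

A $\beta$-revealing distribution is $\beta$-information preserving. The motivating example of [FKKT21], in which a dog expert and a cat expert each annotate half of the data, is $1/2$-revealing. Keeping only the singletons does not solve the problem, because different labels may be revealed at different, unknown rates.

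**Question 1.** *How accurately can we learn $p$, or answer a statistical query over fine labels, when an $\epsilon$ fraction of the coarse examples is corrupted?*

Our upper bounds allow a strong adversary, and our lower bounds use a weak one.

**Definition 3 (Corruptions).** A sample of size $N$ is *$\epsilon$-corrupted* if an adversary has inspected it and replaced at most $\epsilon N$ examples by arbitrary pairs $(x,S)$ with $S\ne\emptyset$. Two instances $(p,\pi)$ and $(p',\pi')$ are *$\epsilon$-confusable* if
$$(1-\eta)\,p_\pi+\eta R=(1-\eta')\,p'_{\pi'}+\eta'R'$$
for some $\eta,\eta'\in[0,\epsilon]$ and some distributions $R,R'$ supported on singletons. Their *gap* is $\mathrm{TV}(p,p')$.

Thus confusable instances become identical once each is merged with a small, finely labeled dataset from another source. Suppose the gap is $\tau$ and the context $x$ is constant. For any sample size, every estimator of $p$ then has error at least $\tau/2$, with probability at least $1/2$, on one of the two instances. The same holds for the single query $\mathbf 1\{p_z>p'_z\}$. By Markov's inequality, an adversary with budget $10\epsilon$ can produce either mixture with probability $9/10$, so these lower bounds also apply to corrupted samples.

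When $\pi$ is known, error $4\epsilon/\alpha$ is attainable (Remark 2). Our first result shows that an unknown $\pi$ costs a square root.

**Theorem 1 (Information Preserving Partitions).** *Let $\alpha,\epsilon,\delta\in(0,1)$.*

1. *There are two $\epsilon$-confusable, $\alpha$-information preserving instances on $O(\alpha^{-2}+(1-\alpha)^{-1})$ labels whose gap is at least*
$$\min\Big\{\frac12,\ \frac{\sqrt{(1-\alpha)\epsilon}}{8\alpha}\Big\}.$$
2. *There is an absolute constant $C_0$ such that the following holds. Given an $\epsilon$-corrupted sample of size $N\ge C_0(k+\log(1/\delta))/\epsilon^2$ from an $\alpha$-information preserving instance, Algorithm 1 uses $\mathrm{poly}(N)$ arithmetic operations and, with probability $1-\delta$, returns $\hat p$ with $\mathrm{TV}(\hat p,p)\le\sqrt{6\epsilon}/\alpha$.*

So the square root is unavoidable even for a mechanism that preserves $99\%$ of every total variation distance. For small $\alpha$, a corruption rate of order $\alpha^2$ already forces constant error.

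Revealing mechanisms behave differently. For $r\in[1,2]$, let
$$M_r=\sup_{0<u<1}\frac{u^{r-1}-u}{1+u^r}.$$
This function is continuous and strictly decreasing, with $M_1=1$ and $M_2=0$. For $\beta\in(0,1/2)$, we can therefore define $\theta(\beta)\in(1/2,1)$ by
$$M_{1/\theta(\beta)}=\sqrt{\frac{\beta}{1-\beta}}.$$
We set
$$\omega_\beta(\epsilon)=\begin{cases}\epsilon & \text{if }\beta>1/2,\\[2pt] \epsilon\,\dfrac{\log(1/\epsilon)}{\log\log(1/\epsilon)} & \text{if }\beta=1/2,\\[6pt] \epsilon^{\theta(\beta)} & \text{if }\beta<1/2.\end{cases}$$
Our main result is that $\omega_\beta$ is the optimal error, up to constant factors.

**Theorem 2 (Revealing Partitions).** *Fix $\beta\in(0,1]$ and let $\epsilon$ be sufficiently small in terms of $\beta$. The following hold, with implied constants that depend only on $\beta$.*

1. *There are two $\epsilon$-confusable, $\beta$-revealing instances on $O(\log^2(1/\epsilon))$ labels whose gap is $\Omega(\omega_\beta(\epsilon))$. In both, the partition into singletons has probability at least $\beta$.*
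2. *For every $k$ and every $\beta$-revealing instance, given an $\epsilon$-corrupted sample of the size in Theorem 1, Algorithm 1 returns $\hat p$ with $\mathrm{TV}(\hat p,p)=O(\omega_\beta(\epsilon))$ with probability $1-\delta$.*

The exponent increases from $1/2$ to $1$ as $\beta$ goes from $0$ to $1/2$. For example,
$$\theta(1/9)=3/4,\qquad \theta(1/5)=5/6.$$
To check these values, substitute $u=v^3$ for $r=4/3$ and $u=v^5$ for $r=6/5$. With $y=1/v-v$, the ratio defining $M_r$ becomes $y/(y^2+2)$ and $y/(y^2+1)$, respectively.

The same rates govern general statistical queries.

**Corollary 3 (Statistical Queries).** *Let $q:\mathcal X\times[k]\to[-1,1]$. From an $\epsilon$-corrupted sample, $\mathbf E_{\mathcal D}[q(x,z)]$ can be estimated with probability $1-\delta$*

1. *to error $O(\omega_\beta(\epsilon))$ in the setting of Theorem 2, with the same sample size and in polynomial time;*
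2. *to error $O(\sqrt\epsilon/\alpha)$ if $\pi$ is $\alpha$-information preserving and $N$ is large enough in terms of $k,\alpha,\epsilon,\delta$.*

*The first bound is optimal up to constants. So is the second, when $\sqrt\epsilon\le\alpha\le0.99$.*

Part 2 is only an information-theoretic statement. We do not prove polynomial sample or time bounds for it.

**Remark 1.** The lower bounds also restrict reductions on clean data. Suppose a reduction reads the coarse examples only through statistical queries of tolerance $2\epsilon$. Its oracle may answer according to the common mixture in Definition 3. Hence simulating one fine query of small tolerance $\tau$ requires coarse tolerance $O(\alpha^2\tau^2)$ when $\alpha\le0.99$, and $O(\tau^{1/\theta(\beta)})$ when $\beta<1/2$.

### 1.2 Related Work

The closest work is [FKKT21], which analyzes the likelihood objective that we use, on uncorrupted data. Later work on this model treats Gaussian mean estimation [KMZZZ26], self-selection [KMZ25], and SQ hardness under a weaker notion of information preservation [DMRT25]. For corrupted coarse labels, we know of no earlier lower bound beyond the elementary $\Omega(\epsilon/\alpha)$, obtained by erasing labels with probability $1-\alpha$.

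In statistics, Definition 1 is a case of coarsening at random. Gill, van der Laan and Robins [GvdLR97] showed, by maximizing the likelihood, that every distribution on nonempty subsets of a finite set arises by coarsening at random. Our Lemma 5 is an approximate version of their argument. Bounded-influence estimators for censored survival data appear in [DR22]. Contaminated missing-data models are studied in [MVBWS24, VPHK26], where the target is a parameter, such as the mean, of a vector with missing coordinates.

Deriving lower bounds from two confusable instances, and upper bounds from a modulus of continuity, is standard in robust statistics [DL88, CGR18]. Our contribution is to compute this modulus for coarse labels.

The constant $M_r$ is known from Banach space theory, where it is the numerical radius of a quarter turn on the real plane with the $\ell_r$ norm [MMP11]. Related sharp $L^r$ inequalities for conditional expectations appear in [SS20]. Our approach is guided by an analogy with Meyers' $L^r$ estimates for elliptic equations [Mey63] and the staircase laminates that show such estimates to be sharp [Far03]. We use no result from these four papers.

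## 2 Notation and Preliminaries

For $v\in\mathbb R^k$ and $S\subseteq[k]$, write $v(S)=\sum_{i\in S}v_i$. A *weight system* assigns a number $w_S\ge0$ to every nonempty $S\subseteq[k]$ so that
$$\sum_{S\ni i}w_S=1\qquad\text{for all } i\in[k].$$
We abbreviate $w_{\{i\}}$ to $w_i$. For any distribution $p$ on $[k]$, the formula $p_w(S)=w_S\,p(S)$ defines a distribution on sets.

A partition distribution $\pi$ gives the weight system $w_S=\Pr_\pi[S\text{ is a cell}]$, and then $p_\pi=p_w$. It is $\beta$-revealing exactly when all $w_i\ge\beta$. It is $\alpha$-information preserving exactly when
$$\sum_S w_S\,|v(S)|\ge\alpha\|v\|_1\qquad\text{whenever } v([k])=0. \tag{2.1}$$
By the triangle inequality, refining the partitions cannot decrease the left side.

**Fact 1.** *If $P=p_\pi$ and $P'=p'_{\pi'}$ agree on all sets of size at least two and $\mathrm{TV}(P,P')\le\epsilon$, then the two instances are $\epsilon$-confusable.*

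Indeed, $\max\{P,P'\}/(1+\mathrm{TV}(P,P'))$ is a common mixture of the required form.

For $\beta\le1/2$ we write $\kappa=\beta/(1-\beta)\in(0,1]$. Logarithms are natural, and $\mathrm{sgn}(0)=0$.

## 3 Lower Bounds for Corrupted Coarse Labels

In this section we prove the first parts of Theorems 1 and 2.

### 3.1 Overview of the Constructions

The learner sees only the products $w_S\,p(S)$. We change $p$ and adjust the weights of the larger cells so that their products stay fixed, up to a common factor. The singleton weights must then change, to keep $w$ a weight system. The resulting discrepancy on singletons is all that the contamination has to cover.

For Theorem 1, we move mass $\tau$ to labels that appear alone with probability proportional to $\tau$. The discrepancy is then quadratic in $\tau$.

A revealing mechanism has no such labels. For Theorem 2, we instead cancel the discrepancy on a heavy label by an opposite change on lighter labels. We cancel their discrepancy using still lighter labels, and so on. When $\beta<1/2$, the changes can shrink geometrically, and only an amount comparable to the last one remains visible.

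### 3.2 Hiding Light Labels: Proof of Theorem 1, Part 1

Take $d\ge2$ *heavy* labels, $n\ge1$ *light* labels, and $\tau\in(0,1/2]$. Under $\pi$, each light label joins the cell of an independent, uniformly random heavy label. Let $p$ be uniform on the heavy labels. Let $p'$ give mass $(1-\tau)/d$ to each heavy label and $\tau/n$ to each light label. The gap is $\tau$.

Let $B$ be the law of a random set $T$ that contains each light label independently with probability $1/d$. Put $X(T)=d|T|/n-1$. Then $X\ge-1$, $\mathbf E_B[X]=0$ and $\mathbf E_B[X^2]=(d-1)/n$. For a heavy label $j$,
$$p_\pi(\{j\}\cup T)=\frac{B(T)}{d},\qquad p'(\{j\}\cup T)=\frac{1+\tau X(T)}{d}.$$
Define the distribution
$$\nu(T)=\frac{B(T)}{Z\,(1+\tau X(T))},\qquad Z=\mathbf E_B\Big[\frac1{1+\tau X}\Big]=1+\mathbf E_B\Big[\frac{\tau^2X^2}{1+\tau X}\Big].$$
We have $1\le Z\le1+2\tau^2(d-1)/n$.

The ratio $\nu/B$ is a decreasing function of $|T|$, so $|T|$ is stochastically smaller under $\nu$ than under $B$. We can therefore thin $T\sim B$ to a subset with law $\nu$: couple the two sizes monotonically, then choose a uniformly random subset of the smaller size.

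To draw from $\pi'$, draw a partition from $\pi$, thin the light part of every cell in this way, and turn the removed labels into singletons. Then $p'_{\pi'}(\{j\}\cup T)=B(T)/(dZ)$, and all remaining mass is on light singletons. Thus
$$p'_{\pi'}=\frac1Z\,p_\pi+\Big(1-\frac1Z\Big)R$$
with $R$ supported on singletons. Since $1-1/Z\le Z-1$, the instances are $\epsilon$-confusable for
$$\tau=\min\Big\{\frac12,\ \sqrt{\frac{\epsilon n}{2(d-1)}}\Big\}. \tag{3.1}$$

Since $\pi'$ is obtained by refining $\pi$, it remains to choose $d$ and $n$ so that $\pi$ satisfies (2.1). Let $v$ have sum zero.

*Case $\alpha>1/4$.* Take $n=1$ and $d=\lceil2/(1-\alpha)\rceil$, and call the light label $0$. The left side of (2.1) is
$$\frac1d\sum_{j=1}^d|v_0+v_j|+\Big(1-\frac1d\Big)\sum_{j=1}^d|v_j|\ \ge\ |v_0|+\Big(1-\frac2d\Big)\sum_{j=1}^d|v_j|\ \ge\ \alpha\|v\|_1 .$$
The square root in (3.1) is at least $\sqrt{(1-\alpha)\epsilon}/2\ge\sqrt{(1-\alpha)\epsilon}/(8\alpha)$.

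*Case $\alpha\le1/4$.* Take $d=2$ and $n=\lfloor1/(16\alpha^2)\rfloor\ge1/(32\alpha^2)$. Call the heavy labels $1$ and $2$, and let $i$ range over the light labels. The two cells have $v$-mass $\pm\frac12(v_1-v_2+\sum_i\sigma_iv_i)$, where the $\sigma_i$ are independent uniform signs. Khintchine's inequality $\mathbf E|\sum_j\sigma_jc_j|\ge\|c\|_2/\sqrt2$ and Cauchy–Schwarz give
$$\mathbf E\Big|v_1-v_2+\sum_i\sigma_iv_i\Big|\ \ge\ \frac{|v_1-v_2|+\sum_i|v_i|}{\sqrt{2(n+1)}}\ \ge\ \frac{\|v\|_1}{4\sqrt n}\ \ge\ \alpha\|v\|_1 .$$
The middle step uses $|v_1|+|v_2|\le|v_1-v_2|+|v_1+v_2|\le|v_1-v_2|+\sum_i|v_i|$. The square root in (3.1) is at least $\sqrt\epsilon/(8\alpha)$. ∎

### 3.3 A Staircase of Labels

Fix $\beta\le1/2$. For $\rho\in(0,1)$, let $u(\rho)$ be the positive solution of
$$\frac\rho u-u=\sqrt\kappa\,(1+\rho). \tag{3.2}$$
It is a smooth function of $\rho$, and $u(\rho)^2<\rho$.

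**Lemma 4 (Staircase).** *Let $a>b\ge1$ and $n\ge1$ be integers. Set $\rho=b/a$, $u=u(\rho)$ and $\gamma=u\sqrt\kappa$. Suppose $\mu>0$ satisfies*
$$\mu\,\rho^{-2(n-1)}\Big(\frac1{1-\rho^2}+\frac1\gamma\Big)\le\frac12. \tag{3.3}$$
*Then there are instances $(p^+,\pi^+)$ and $(p^-,\pi^-)$ on $n(a+b)+2$ labels, in each of which the partition into singletons has probability at least $\beta$. Their coarse distributions $P^+,P^-$ agree on all sets of size at least two, and*
$$\mathrm{TV}(P^+,P^-)\le\frac{6\mu}{1-u^4/\rho^2},\qquad \mathrm{TV}(p^+,p^-)\ge\kappa\mu\sum_{j=0}^{n-1}\Big(\frac u\rho\Big)^{2j}.$$

*Proof.* Levels $0,\dots,n-1$ have $a+b$ labels each. Level $n$ has one label, and there is one spare label. Put $\lambda=a/(a+b)=1/(1+\rho)$. By (3.2),
$$\gamma=\frac{\rho-u^2}{1+\rho}\in(0,1).$$

**The label distributions.** For $0\le j<n$, define
$$m_j=\mu\rho^{-2j},\qquad h_j=\kappa(-u^2)^j,\qquad \bar h_j=\gamma h_j,\qquad \Phi_j=\lambda m_j(h_j-\bar h_j)=\lambda(1-\gamma)m_jh_j .$$
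For the last level, define
$$m_n=\frac{\beta\,\Phi_{n-1}}{\bar h_{n-1}}\in\Big(0,\frac{m_{n-1}}\gamma\Big],\qquad h_n=-\frac{\bar h_{n-1}}\kappa .$$
Set $\Phi_{-1}=\Phi_n=0$. All $|h_j|\le1$, and (3.3) gives $\sum_{j\le n}m_j\le1/2$.

Let $p^\pm$ spread mass $m_j(1\pm h_j)$ uniformly over level $j$ and put the remaining mass on the spare label. Then $\mathrm{TV}(p^+,p^-)\ge\sum_{j<n}m_j|h_j|$, which is the second bound of the lemma.

**The blocks.** Split each level $j<n$ uniformly at random into $a$ *upper* labels and $b$ *lower* labels. The label of level $n$ is lower. For $0\le j<n$, the block $C_j$ consists of the upper labels of level $j$ and the lower labels of level $j+1$.

Let $m'_{j+1}$ be the share of $m_{j+1}$ carried by the lower labels. Thus $m'_n=m_n$, and $m'_{j+1}=(1-\lambda)m_{j+1}=\lambda m_j/\rho$ for $j+1<n$.

**Claim 1.** *We have*
$$m'_{j+1}(h_{j+1}-\bar h_j)=-\Phi_j\qquad(0\le j<n), \tag{3.4}$$
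$$m_jh_j=(1-\beta)(\Phi_j-\Phi_{j-1})\qquad(1\le j\le n). \tag{3.5}$$

*Proof of the claim.* Equation (3.4) says that $\bar h_j$ is the average of $h_j$ and $h_{j+1}$ with weights $\lambda m_j$ and $m'_{j+1}$. For $j<n-1$, this average is $(\rho h_j+h_{j+1})/(1+\rho)=\gamma h_j$, as required. For $j=n-1$, equation (3.4) follows from $1+1/\kappa=1/\beta$.

For (3.5) with $j=n$, we have $m_nh_n=-\beta\Phi_{n-1}/\kappa=-(1-\beta)\Phi_{n-1}$. For $1\le j<n$, we have $\Phi_{j-1}=-(\rho/u)^2\Phi_j$ and $\lambda(1-\gamma)=(1+u^2)/(1+\rho)^2$. By (3.2),
$$\frac{\Phi_j-\Phi_{j-1}}{m_jh_j}=\frac{(1+u^2)(1+\rho^2/u^2)}{(1+\rho)^2}=1+\frac{(\rho/u-u)^2}{(1+\rho)^2}=1+\kappa=\frac1{1-\beta}.\qquad\square$$

**The partition distributions.** Let $s_j=(1-\beta)/(1+|\bar h_j|)$. To draw from $\pi^\pm$, draw the blocks and an independent uniform $U\in[0,1]$. Keep $C_j$ as a cell if $U\le s_j(1\mp\bar h_j)$. All labels outside the kept blocks are singletons. No block is kept when $U>1-\beta$, so the partition into singletons has probability at least $\beta$.

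By (3.4), every possible value $C$ of $C_j$ has $p^\pm(C)=(\lambda m_j+m'_{j+1})(1\pm\bar h_j)$. Therefore
$$P^\pm(C)=\Pr[C_j=C]\;s_j\,(\lambda m_j+m'_{j+1})\,(1-\bar h_j^2),$$
which does not depend on the sign. So $P^+$ and $P^-$ differ only on singletons.

**The discrepancy on singletons.** The *half-difference* of an event is half of the difference between its probabilities in the $+$ and the $-$ instance. The event that $z$ lies in level $j$ has half-difference $m_jh_j$.

The event that $z$ lies in level $j$ and is reported as $C_j$ has probability $\lambda m_j(1\pm h_j)\,s_j(1\mp\bar h_j)$. Its half-difference is $s_j\Phi_j$. Likewise, by (3.4), the event that $z$ lies in level $j$ and is reported as $C_{j-1}$ has half-difference $-s_{j-1}\Phi_{j-1}$.

Hence the event that a singleton of level $j$ is observed has half-difference
$$\xi_j=m_jh_j-s_j\Phi_j+s_{j-1}\Phi_{j-1},$$
where terms containing $\Phi_{-1}$ or $\Phi_n$ are zero. If every $s_j$ were replaced by $1-\beta$, then (3.5) would give $\xi_j=0$ for $j\ge1$, and we would have $0\le\xi_0\le\mu$. Since $|1-\beta-s_j|\le|h_j|$ and $|\Phi_j|\le m_j|h_j|$,
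$$\sum_{j=0}^n|\xi_j|\le\mu+2\sum_{j<n}m_jh_j^2\le\mu+2\mu\sum_{j\ge0}\Big(\frac{u^4}{\rho^2}\Big)^j\le\frac{3\mu}{1-u^4/\rho^2}.$$
The labels within a level are symmetric, and the spare singleton has half-difference $-\sum_j\xi_j$. Thus $\mathrm{TV}(P^+,P^-)\le2\sum_j|\xi_j|$. ∎

### 3.4 The Proof of Theorem 2, Part 1

Let $L=\log(1/\epsilon)$. In each case we make the coarse distributions $\epsilon$-close and apply Fact 1.

*Case $\beta<1/2$.* Let $r=1/\theta(\beta)$, let $u_*\in(0,1)$ attain $M_r=\sqrt\kappa$, and set $\rho_*=u_*^r$. The pair $(\rho_*,u_*)$ satisfies (3.2), so $u(\rho_*)=u_*$. Apply Lemma 4 with $a=\lceil L\rceil$ and $b=\lceil a\rho_*\rceil$. Then
$$\rho=\rho_*+O(1/L),\qquad u=u_*+O(1/L).$$
Take $\mu=\epsilon(1-u^4/\rho^2)/6=\Theta(\epsilon)$, and let $n$ be the largest integer satisfying (3.3). Then $\rho^{2n}=\Theta(\epsilon)$ and $n=\Theta(L)$, so there are $O(L^2)$ labels.

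Because $n=O(L)$, we have $u^{2n}=\Theta(u_*^{2n})$ and $\rho^{2n}=\Theta(\rho_*^{2n})$. The gap is at least
$$\kappa\mu(u/\rho)^{2(n-1)}=\Theta(u_*^{2n})=\Theta(\rho_*^{2n/r})=\Theta(\epsilon^{1/r}).$$

*Case $\beta=1/2$.* Let $n\ge2$ be the largest integer with $n^{2n}\le1/\epsilon$, so that $n=\Theta(L/\log L)$. Take $a=n$, $b=1$ and $\mu=\epsilon/8$. Now $\kappa=1$ and $\rho=1/n$, and (3.2) reads $u=\rho/(1+\rho+u)$. Hence
$$\frac1{1+2/n}\le\frac u\rho\le1 .$$
It follows that $\gamma=u\ge1/(n+2)$, which gives (3.3). Also $u^4/\rho^2\le1/4$, which gives $\mathrm{TV}(P^+,P^-)\le\epsilon$. Each of the $n$ terms $(u/\rho)^{2j}$ is at least $e^{-4}$, so the gap is $\Omega(n\epsilon)$.

*Case $\beta>1/2$.* Use the partition into singletons and two distributions on two labels at distance $\epsilon$. ∎

## 4 Maximum Likelihood Is Optimally Robust

In this section we prove the second parts of Theorems 1 and 2, and then Corollary 3.

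### 4.1 Overview of the Upper Bounds

Let $Q$ be the empirical distribution of the $N$ observed sets, including the corrupted ones. We maximize the concave log-likelihood $\mathcal L(\hat p)=\sum_SQ(S)\log\hat p(S)$. Its partial derivatives are
$$G_i(\hat p)=\sum_{S\ni i,\ Q(S)>0}\frac{Q(S)}{\hat p(S)}.$$
The following Frank–Wolfe iteration suffices. It needs neither $\alpha$ nor $\beta$.

> **Algorithm 1 (Approximate Maximum Likelihood).**
> 1. Let $\hat p$ be uniform on $[k]$.
> 2. While some label $i$ has $G=G_i(\hat p)>1+\epsilon$, replace $\hat p$ by $(1-s)\hat p+s\mathbf e_i$, where $s=(G-1)/(2NG^2)$ and $\mathbf e_i$ is the point mass at $i$.
> 3. Return $\hat p$.

We first show that $\hat p$, together with some weight system, nearly reproduces $Q$. We then compare this fitted model with the true one, using test functions that cancel the unknown difference between the two weight systems. A linear test gives Theorem 1. For Theorem 2 we use a power test, to which singletons contribute positively while larger cells may contribute negatively. The exponent $\theta(\beta)$ marks the point where the two contributions balance.

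### 4.2 Fitting a Weight System

**Lemma 5.** *Algorithm 1 stops after at most $16N\epsilon^{-2}\log k$ iterations. For its output $\hat p$, there is a weight system $w'$ with $\mathrm{TV}(\hat p_{w'},Q)\le\epsilon$.*

*Proof.* Consider one iteration, and let $y(S)=\mathbf 1\{i\in S\}/\hat p(S)$. Then $\mathbf E_Q[y]=G$. Every atom of $Q$ has mass at least $1/N$, so $y\le NG$ on the support of $Q$. Hence $\mathbf E_Q[(y-1)^2]\le\mathbf E_Q[y^2]\le NG^2$. Using $\log(1+t)\ge t-t^2$ for $t\ge-1/2$, the objective increases by
$$\mathbf E_Q\log\big(1+s(y-1)\big)\ge s(G-1)-s^2NG^2=\frac{(G-1)^2}{4NG^2}>\frac{\epsilon^2}{16N}.$$
It starts at $-\log k$ or more and never exceeds $0$. This bounds the number of iterations.

At termination, set $w'_S=Q(S)/((1+\epsilon)\hat p(S))$ on the support of $Q$, and $w'_S=0$ elsewhere. Then $\sum_{S\ni i}w'_S\le1$ for every $i$. Increase the singleton weights until equality holds. Now $\hat p_{w'}\ge Q/(1+\epsilon)$ pointwise, which gives the claim. ∎

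An exact maximizer of $\mathcal L$ also meets the stopping condition, so all our error bounds apply to it.

Let $\mathcal H$ consist of the events $\{S:v(S)>0\}$ for $v\in\mathbb R^k$ and the events $\{\{i\}:i\in A\}$ for $A\subseteq[k]$. Write
$$\|P-P'\|_{\mathcal H}=\sup_{H\in\mathcal H}|P(H)-P'(H)|.$$
Each of the two families has VC dimension at most $k$. By the VC theorem, for the sample size in Theorem 1, the uncorrupted empirical distribution is within $\epsilon$ of $p_w$ in this distance with probability $1-\delta$. The corruptions add at most $\epsilon$, and so does Lemma 5. Thus
$$\|p_w-\hat p_{w'}\|_{\mathcal H}\le3\epsilon. \tag{4.1}$$

**Remark 2.** If $w$ is known, choose $p'$ to minimize $\|p'_w-Q\|_{\mathcal H}$. The event $\{S:p(S)>p'(S)\}$ belongs to $\mathcal H$, so $\mathrm{TV}(p_w,p'_w)=\|p_w-p'_w\|_{\mathcal H}\le4\epsilon$. Hence $\mathrm{TV}(p,p')\le4\epsilon/\alpha$.

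### 4.3 A Test Inequality: Proof of Theorem 1, Part 2

Fix distributions $p,p'$ and weight systems $w,w'$. Suppose that $P=p_w$ and $P'=p'_{w'}$ satisfy $\|P-P'\|_{\mathcal H}\le\Delta$. Define
$$m=\frac{p+p'}2,\qquad h_i=\frac{p_i-p'_i}{p_i+p'_i}\in[-1,1],\qquad\bar w=\frac{w+w'}2,$$
with $h_i=0$ if $m_i=0$. We want to bound
$$\tau=\mathrm{TV}(p,p')=\sum_im_i|h_i|.$$
Write $\langle f\rangle_S=\sum_{i\in S}m_if_i/m(S)$. Sums over $S$ below range over the sets with $m(S)>0$, which carry all the mass of $P$ and $P'$.

**Lemma 6 (Test Inequality).** *For every $\psi:[-1,1]\to[-1,1]$,*
$$\sum_S\bar w_S\,m(S)\,\langle h\rangle_S\,\langle\psi(h)\rangle_S\le\Delta .$$

*Proof.* Since $p(S)=m(S)(1+\langle h\rangle_S)$ and $p'(S)=m(S)(1-\langle h\rangle_S)$,
$$P(S)-P'(S)=(w_S-w'_S)\,m(S)+2\bar w_S\,m(S)\,\langle h\rangle_S. \tag{4.2}$$
Multiply by $g(S)=\langle\psi(h)\rangle_S$ and sum over $S$. The first term on the right contributes
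$$\sum_im_i\psi(h_i)\sum_{S\ni i}(w_S-w'_S)=0.$$
The left side becomes $\int_{-1}^1\big(P(g>t)-P'(g>t)\big)\,dt$. This is at most $2\Delta$, because $\{g>t\}=\{S:\sum_{i\in S}m_i(\psi(h_i)-t)>0\}$ belongs to $\mathcal H$. ∎

Taking $\psi(y)=y$ and using $w\le2\bar w$, we obtain
$$\sum_Sw_S\,m(S)\,\langle h\rangle_S^2\le2\Delta. \tag{4.3}$$
The numbers $w_S\,m(S)$ sum to one, so Cauchy–Schwarz gives
$$\mathrm{TV}(p_w,p'_w)=\sum_Sw_S\,m(S)\,|\langle h\rangle_S|\le\sqrt{2\Delta}. \tag{4.4}$$
Now let $p'=\hat p$ and $\Delta=3\epsilon$, as in (4.1). Information preservation of the true mechanism gives $\tau\le\sqrt{6\epsilon}/\alpha$. This completes the proof of Theorem 1. ∎

### 4.4 A Sharp Moment Inequality

Let $\varphi_r(y)=\mathrm{sgn}(y)|y|^{r-1}$, with $\varphi_1=\mathrm{sgn}$. Part (a) of the next lemma limits the negative contribution of a cell. Part (b) lets us work at the critical exponent without losing a logarithm.

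**Lemma 7.** *The following hold for every finitely supported real random variable $Y$.*

(a) *For $1\le r\le2$, we have $\mathbf E[Y]\,\mathbf E[\varphi_r(Y)]\ge-M_r^2\,\mathbf E|Y|^r$.*

(b) *Let $1<r<2$ and $\kappa=M_r^2$, and put*
$$J_r(Y)=\mathbf E[Y]\,\mathbf E[\varphi_r(Y)]+\kappa\,\mathbf E|Y|^r,\qquad J_1(Y)=\mathbf E[Y]\,\mathbf E[\varphi_1(Y)]+\kappa\,\mathbf E|Y|.$$
*There are $c,C>0$, depending only on $r$, such that $J_r(Y)-J_1(Y)\ge c\,\mathbf E|Y|-C$.*

*Proof.* The laws on a fixed finite set with a fixed mean form a polytope whose vertices have at most two atoms. Both inequalities are linear on this polytope. So we may assume that $Y$ has at most two atoms.

(a) There is nothing to prove unless $\mathbf E[Y]\,\mathbf E[\varphi_r(Y)]<0$. In that case the atoms have opposite signs. After possibly replacing $Y$ by $-Y$, it equals $A$ with probability $\rho/(1+\rho)$ and $-At$ otherwise, where $A,\rho>0$ and $0<t\le1$. With $s=t^{r-1}$,
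$$\Gamma_r(\rho,t):=-\frac{\mathbf E[Y]\,\mathbf E[\varphi_r(Y)]}{\mathbf E|Y|^r}=\frac{(\rho-t)(s-\rho)}{(1+\rho)(\rho+ts)}=\frac{s+t-(\rho+ts/\rho)}{1+ts+(\rho+ts/\rho)}. \tag{4.5}$$
Since $\rho+ts/\rho\ge2\sqrt{ts}$, this is at most
$$\Big(\frac{\sqrt s-\sqrt t}{1+\sqrt{ts}}\Big)^2\le M_r^2,$$
where the last step takes $u=\sqrt t$ in the definition of $M_r$.

(b) Let $K$ be the set of $(\rho,t)\in(0,\infty)\times(0,1]$ with $\Gamma_r(\rho,t)\ge\kappa/2$. On $K$, equation (4.5) gives $t<\rho<s<1$ and $s\ge\Gamma_r\ge\kappa/2$. Hence $t\ge(\kappa/2)^{1/(r-1)}$ on $K$, and $K$ is compact.

The function $\Gamma_1$ is given by (4.5) with $s=1$. The ratio $(s-\rho)/(\rho+ts)$ is strictly increasing in $s$, so $\Gamma_1>\Gamma_r$ on $K$. By compactness, there is $c\in(0,\kappa/2]$ with $\Gamma_1\ge\Gamma_r+2c$ on $K$.

Suppose first that $J_r(Y)<c\,\mathbf E|Y|^r$. Then $Y$ has the form above, with $\Gamma_r>\kappa-c\ge\kappa/2$. Thus $\Gamma_1\ge\kappa+c$, which means that $J_1(Y)\le-c\,\mathbf E|Y|$. Part (a) gives $J_r(Y)\ge0$, and the inequality follows.

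Otherwise, Jensen's inequality gives $J_r(Y)\ge c(\mathbf E|Y|)^r$. Also $J_1(Y)\le2\,\mathbf E|Y|$. Therefore
$$J_r(Y)-J_1(Y)-c\,\mathbf E|Y|\ge\inf_{y\ge0}\big(cy^r-(2+c)y\big)=:-C,$$
and this infimum is finite because $r>1$. ∎

### 4.5 The Proof of Theorem 2, Part 2

We keep the notation of Section 4.3, with $p'=\hat p$ and $\Delta=3\epsilon$. We know that $w_i\ge\beta$, but the fitted system $w'$ need not be revealing. The next lemma shows that this costs little.

**Lemma 8.** *Let $\psi:[-1,1]\to[-1,1]$, $F:[-1,1]\to\mathbb R$ and $f\ge0$ satisfy $F(y)\le|y|+f$. Suppose that*
$$\mathbf E[Y]\,\mathbf E[\psi(Y)]+\mathbf E[F(Y)]\ge0 \tag{4.6}$$
*for every finitely supported $Y$ in $[-1,1]$. If $w_i\ge\beta$ for all $i$, then*
$$\sum_im_i\big[\beta h_i\psi(h_i)-(1-\beta)F(h_i)\big]\le\frac{6\Delta}\beta+2f .$$

*Proof.* For each $S$ with $|S|\ge2$, condition (4.6) gives
$$m(S)\langle h\rangle_S\langle\psi(h)\rangle_S\ge-\sum_{i\in S}m_iF(h_i).$$
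Put $V_i=h_i\psi(h_i)+F(h_i)$. Substituting into Lemma 6,
$$\begin{aligned}\Delta&\ge\sum_im_i\big[\bar w_ih_i\psi(h_i)-(1-\bar w_i)F(h_i)\big]\\&=\sum_im_i\big[\beta h_i\psi(h_i)-(1-\beta)F(h_i)\big]-\sum_im_i(\beta-\bar w_i)V_i .\end{aligned}$$

It remains to bound the last sum. Condition (4.6) for constant $Y$ gives $V_i\ge0$, and clearly $V_i\le2|h_i|+f$. Let $e_i=\max\{0,P(\{i\})-P'(\{i\})\}$. By the definition of $\mathcal H$, we have $\sum_ie_i\le\min\{\Delta,1\}$. Equation (4.2) with $S=\{i\}$ gives
$$m_i(\beta-\bar w_i)\le\tfrac12m_i(w_i-w'_i)\le\tfrac12e_i+m_i|h_i|.$$
The singleton terms of (4.3) give $\sum_im_ih_i^2\le2\Delta/\beta$. Hence
$$\sum_im_i(\beta-\bar w_i)V_i\le\sum_i\big(\tfrac12e_i+m_i|h_i|\big)\big(2|h_i|+f\big)\le\Delta+\frac{4\Delta}\beta+\frac32f,$$
and the lemma follows. ∎

We now choose the test function in each regime.

*Case $\beta<1/2$.* Let $r=1/\theta(\beta)$, so that $M_r^2=\kappa=\beta/(1-\beta)$. Let $\ell=\Delta^{1/r}\le1$. With $c,C$ from Lemma 7(b), define
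$$\psi(y)=\varphi_r(y)-\ell^{r-1}\mathrm{sgn}(y),\qquad F(y)=\kappa y\psi(y)-c\ell^{r-1}|y|+C\Delta .$$
On $[-1,1]$ we have $|\psi|\le1$ and $F(y)\le|y|+C\Delta$. Applying Lemma 7(b) to $Y/\ell$ and multiplying by $\ell^r=\Delta$ gives (4.6).

Since $(1-\beta)\kappa=\beta$, the terms $h_i\psi(h_i)$ cancel in Lemma 8. What remains is
$$(1-\beta)\big(c\ell^{r-1}\tau-C\Delta\big)\le\frac{6\Delta}\beta+2C\Delta .$$
Thus $\tau=O(\Delta/\ell^{r-1})=O(\Delta^{\theta(\beta)})$.

*Case $\beta>1/2$.* For any $r\in[1,2]$, Lemma 7(a) lets us apply Lemma 8 with $\psi=\varphi_r$, $F(y)=M_r^2|y|^r$ and $f=0$. Together with Jensen's inequality, this gives, for all $\beta\ge1/2$,
$$\big(\beta-(1-\beta)M_r^2\big)\,\tau^r\le12\Delta. \tag{4.7}$$
Taking $r=1$ yields $\tau\le12\Delta/(2\beta-1)$.

*Case $\beta=1/2$.* Take $r=1+\zeta$ with $\zeta=1/\log(1/\Delta)$. The ratio defining $M_r$ is at most $u^\zeta-u$. Treating $u\ge\sqrt\zeta$ and $u<\sqrt\zeta$ separately gives
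$$1-M_r\ge\min\big\{\sqrt\zeta,\ 1-\zeta^{\zeta/2}\big\}=\Omega\big(\zeta\log(1/\zeta)\big).$$
We may assume $\tau\ge\Delta$, in which case $\tau^r\ge\tau\Delta^\zeta=\tau/e$. Then (4.7) gives
$$\tau\le\frac{24e\,\Delta}{1-M_r}=O\Big(\Delta\,\frac{\log(1/\Delta)}{\log\log(1/\Delta)}\Big).$$
This completes the proof of Theorem 2. ∎

### 4.6 The Proof of Corollary 3

Optimality follows from the first parts of Theorems 1 and 2, using the query described after Definition 3. We prove the two upper bounds.

*Part 1.* Let $\mu_i=\mathbf E[q(x,i)\mid z=i]$, with $\mu_i=0$ if $p_i=0$. The partition is independent of $(x,z)$, so
$$b_i:=\Pr[S=\{i\}]\ge\beta p_i,\qquad a_i:=\mathbf E\big[q(x,i)\mathbf 1\{S=\{i\}\}\big]=b_i\mu_i .$$
Let $\hat a_i,\hat b_i$ be the corresponding averages over the corrupted sample. Set $\hat\mu_i=\hat a_i/\hat b_i\in[-1,1]$, with $0/0=0$, and output $\sum_i\hat p_i\hat\mu_i$.

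Each of $\|a-\hat a\|_1$ and $\|b-\hat b\|_1$ is a maximum, over $2^k$ sign patterns, of the deviation of an average of $[-1,1]$-valued variables. By Hoeffding's inequality and a union bound, both are at most $\epsilon$ before corruption, with probability $1-\delta$. After corruption they are at most $3\epsilon$.

Since $b_i|\hat\mu_i-\mu_i|\le|b_i-\hat b_i|+|a_i-\hat a_i|$, the error is at most
$$2\,\mathrm{TV}(\hat p,p)+\sum_ip_i|\hat\mu_i-\mu_i|\le2\,\mathrm{TV}(\hat p,p)+\frac{6\epsilon}\beta=O(\omega_\beta(\epsilon)).$$
Replacing $\delta$ by $\delta/2$, which only affects $C_0$, finishes this part.

*Part 2.* Among the weight systems of $\alpha$-information preserving partition distributions, fix a finite $\epsilon$-net $\mathcal W$ in the $\ell_1$ norm. Let $w'\in\mathcal W$ and $x\in\mathcal X$. By (2.1), the linear functional
$$(w'_Sv(S))_S\mapsto\sum_iq(x,i)v_i,$$
defined for $v$ of sum zero, has norm at most $1/\alpha$ with respect to $\ell_1$. The Hahn–Banach theorem gives a function $g$ with $|g|\le1/\alpha$ such that $\sum_{S\ni i}w'_Sg(S)-q(x,i)$ does not depend on $i$. Subtracting this constant from $g$ gives a function $g_x$ with
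$$|g_x|\le3/\alpha,\qquad\sum_{S\ni i}w'_S\,g_x(S)=q(x,i)\quad\text{for all } i .$$
We take the solution of least Euclidean norm, so that the choice is measurable in $x$.

For large $N$, two events hold together with probability $1-\delta$. First, $\mathrm{TV}(Q,p_w)\le2\epsilon$. Second, for every $w'\in\mathcal W$, the average of $g_x(S)$ over the corrupted sample is within $O(\epsilon/\alpha)$ of its uncorrupted expectation.

Choose $w'\in\mathcal W$ and $p'$ with $\mathrm{TV}(p'_{w'},Q)\le3\epsilon$. Such a pair exists because $\mathcal W$ is a net. Output the sample average of $g_x(S)$ for this $w'$.

We have $\mathrm{TV}(p_w,p'_{w'})\le5\epsilon$. Inequality (4.4), with the two models exchanged, gives $\mathrm{TV}(p_{w'},p'_{w'})\le\sqrt{10\epsilon}$. Therefore
$$\big|\mathbf E[g_x(S)]-\mathbf E[q(x,z)]\big|\le\frac3\alpha\sum_S|w_S-w'_S|\,p(S)\le\frac6\alpha\big(5\epsilon+\sqrt{10\epsilon}\big)=O\big(\sqrt\epsilon/\alpha\big).\qquad∎$$
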